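\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}
\title{Exact Tracking Through Stall for Aircraft\\ with Lagged Flow Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With steady aerodynamic forces, stall can make the equilibrium orientation of an aircraft jump, so that a slow hover-to-cruise maneuver cannot be tracked. We show that this obstruction disappears when flow separation is a state with a finite rate of change. The inputs are the thrust and the angular velocity. Our main class of models has normal forces of Kirchhoff type and allows arbitrarily many steady stall bifurcations. For these models, with a flow state driven by the body-frame velocity, a generic smooth spatial trajectory of finite duration can be flown exactly, and so can constant-height transitions. For a first-order lag in planar flight, we compute the sharp pitch rate needed by slow transitions. We then give one non-switching feedback that uses the measured aerodynamic force and no aerodynamic model. For references satisfying an explicit inequality, it drives the position and velocity errors to zero from every initial state, with bounded thrust and angular velocity. This holds in three dimensions, without axial symmetry, for every flow history of bounded size and rate. The feedback assumes unsaturated inputs and uses a growing gain. A constant gain gives arbitrarily small errors, and exact convergence when the model and the flow state are known.
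\end{abstract}

\section{Introduction}

A wing does not stall instantly. When the angle of attack changes, the separated region takes the time of a few chord lengths of travel to adjust. This delay is short compared with a flight maneuver, and guidance models usually omit it. We show that it nevertheless decides whether a maneuver through stall can be flown exactly.

Nonlinear control of thrust-propelled vehicles is well understood when the external force does not depend on the orientation~\cite{hua}. Pucci~\cite{pucci} studied what happens when lift is present. He characterized the steady coefficients for which a change of thrust variable removes the dependence on the orientation, a property called \emph{spherical equivalency}. For other coefficients he obtained local stabilization around a continuous, nondegenerate equilibrium orientation. He also showed that such an orientation may fail to exist: during a slow constant-height acceleration of a NACA~0021 airfoil, the equilibrium angle of attack jumps from $19^\circ$ to $8^\circ$. The maneuver is then not trackable, and no control law can stabilize it. Folk~\cite{folk} met the same difficulty for a tail-sitter.

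Later work has mostly gone around this point. Spherical equivalency was extended to axisymmetric bodies in~\cite{axi}. The fixed-wing design of~\cite{kai} and the tail-sitter model and design of~\cite{lustosa,tal} use simplified forces that do not represent the stall bifurcation. Lu \emph{et al.}~\cite{lu} prove differential flatness in coordinated flight with general steady coefficients, but their parametrization is singular where the equation for the angle of attack has a multiple root. Incremental controllers replace much of the model by accelerometer measurements and perform well in flight~\cite{smeur,tal}. No choice of controller, however, removes an obstruction that belongs to the model.

In aerodynamics, separation is commonly described by internal states~\cite{gk,lb,am}, and such models have been used to regulate the lift of a wing~\cite{sedky}. Our starting point is a link between the two subjects. Kirchhoff's relation, on which these models rest, gives a coefficient proportional to $\sin\alpha$ at fixed separation. For the normal force, this is exactly the condition for spherical equivalency in~\cite[Lemma~2(ii)]{pucci}. A stalling airfoil thus behaves as a sphere whose drag coefficient is a state. We derive three results from this link.

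First, exact tracking through stall is well posed. It is possible for generic spatial references with Kirchhoff models. It is also possible, with positive thrust, for non-braking references with any symmetric model that does not stall at fixed separation. In both cases the apparent gravity must stay transverse to the flight direction.

Second, we determine what becomes of the jump. For a first-order lag in planar flight, slow transitions need a finite peak pitch rate, given by an explicit formula. This rate is inversely proportional to the lag, so the impossibility found in~\cite{pucci} is the limit of zero lag.

Third, one feedback law achieves asymptotic tracking from every initial state, with bounded inputs, for all references that we call regular. For Kirchhoff models in three dimensions, regularity is equivalent to the positivity of one scalar product. No axial symmetry or coordinated flight is needed, and the flow may have hysteresis, delays or chaotic behavior. To our knowledge, no earlier result gives global asymptotic tracking with bounded angular velocity for references that repeatedly cross a steady stall bifurcation.

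Some of the tools are known. Resolving jumps by neglected fast dynamics is classical~\cite{sastry}. Our estimate of the tracking errors uses a small body-fixed velocity offset, as in~\cite{aguiar}, which is related to transverse functions~\cite{morin}. That device gives small errors but no bound on the angular velocity as the offset shrinks; this bound is our contribution. The two vectors that describe the equilibria of a body with anisotropic drag appear in~\cite{faessler}, for quadrotors with linear rotor drag.

Section~\ref{sec:back} introduces the models. Section~\ref{sec:exist} treats exact tracking, and Section~\ref{sec:case} the constant-height transition. Section~\ref{sec:reg} characterizes regular references, and Section~\ref{sec:control} gives the feedback. Longer proofs are collected in the Appendix.

\section{Background}\label{sec:back}

\subsection{Notation}
\begin{itemize}
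\item $x$ and $v$ are the position and velocity in an inertial frame, and $g\imath_0$ is the gravitational acceleration.
\item $R=[\imath\ \jmath_1\ \jmath_2]\in SO(3)$ is the orientation. The thrust is $-T\imath$, the axis $\jmath_1$ is normal to the wing, and $\jmath_2$ lies along the span. We write $N=[\jmath_1\ \jmath_2]$.
\item Forces are divided by the mass $m$. The unit of length is $m/k_a$, where $k_a$ is half the product of air density and reference area.
\item $M_s=(M+M^\top)/2$ for a square matrix $M$.
\item Solutions are absolutely continuous. Bounds and upper limits of measurable signals hold up to null sets.
\end{itemize}

\subsection{Equations of motion}
As in~\cite{pucci}, the inputs are the thrust $T\in\mathbb R$ and the angular velocity. We split the latter into a \emph{tilt rate} $w\in\mathbb R^2$ and a \emph{roll rate} $\rho$. In still air,
\begin{gather}
\dot x=v,\qquad \dot v=g\imath_0+F_a(v,R,\xi)-T\imath, \label{eq:dyn}\\
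\dot\imath=Nw,\quad \dot\jmath_1=-w_1\imath+\rho\jmath_2,\quad
\dot\jmath_2=-w_2\imath-\rho\jmath_1. \label{eq:kin}
\end{gather}
The \emph{planar} model is obtained by deleting $\jmath_2$, $w_2$ and $\rho$. Then $w$ is the pitch rate.

\subsection{Aerodynamic forces}
The force $F_a$ is a $C^1$ function of the velocity, the orientation and a \emph{flow state} $\xi\in\mathbb R^q$.

\begin{assumption}\label{as:flow}
There are a compact convex set $\Xi$ and a nondecreasing function $\Lambda$ such that $\xi(t)\in\Xi$ and $|\dot\xi|\le\Lambda(|v|)$ along every motion.
\end{assumption}

When stated, we also require a flow equation
\begin{equation}\label{eq:flow}
\dot\xi=\phi(\xi,R^\top v),
\end{equation}
where $\phi$ is locally Lipschitz and $\Xi$ is forward invariant for every continuous input $R^\top v$.

The Goman--Khrabrov model~\cite{gk}, in the form given in~\cite{am}, has a separation variable $X$ with
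\begin{equation}\label{eq:gk}
\tau_1\dot X+X=X_0(\alpha-\tau_2\dot\alpha).
\end{equation}
Its lift coefficient is $K(X)\sin\alpha$, where $K(X)$ is proportional to $(1+\sqrt X)^2$. Suppose that $X_0$ takes values in $[X_{\min},1]$ with $X_{\min}>0$, and that $\tau_1$ is a positive constant or equals $\ell/|v|$ with $\ell>0$. Then Assumption~\ref{as:flow} holds for every $\tau_2$. Equation~\eqref{eq:flow} corresponds to $\tau_2=0$.

We use two classes of forces. For flight without sideslip, that is $v\cdot\jmath_2=0$, define the angle of attack by
\[
v=|v|(-\cos\alpha\,\imath+\sin\alpha\,\jmath_1).
\]

\begin{definition}\label{def:sf}
A model is \emph{stall-free at fixed flow} if, without sideslip,
\[
F_a\cdot\jmath_2=0,\quad F_a\cdot\jmath_1=-|v|^2c_N,\quad F_a\cdot v=-|v|^3c_D,
\]
where $c_N=c_L\cos\alpha+c_D\sin\alpha$, and the $C^1$ coefficients $c_L(\alpha,\xi)$, $c_D(\alpha,\xi)$ satisfy $c_L(0,\xi)=0$, $c_D>0$ and
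\begin{equation}\label{eq:sf}
\partial_\alpha(c_L+c_D\tan\alpha)>0\quad\text{on }[0,\pi/2)\times\Xi.
\end{equation}
\end{definition}

Condition~\eqref{eq:sf} holds if lift and drag are nondecreasing on $[0,\pi/2)$ at fixed $\xi$. It therefore covers the Goman--Khrabrov lift with any such positive drag. The steady characteristics may still stall, because $\xi$ varies with $\alpha$ along them.

\begin{definition}\label{def:k}
A model is a \emph{Kirchhoff model} if
\begin{equation}\label{eq:kirch}
F_a\cdot\jmath_l=-\kappa_l(\xi)\,|v|\,(v\cdot\jmath_l),\qquad l=1,2,
\end{equation}
with $0<\kappa_-\le\kappa_l\le\kappa_+$ on $\Xi$. The axial force $F_a\cdot\imath$ is an arbitrary $C^1$ function.
\end{definition}

Here Kirchhoff's factor multiplies the normal force instead of the lift. The two nearly agree at small angles and small drag, and~\eqref{eq:kirch} remains meaningful at all angles.

\begin{lemma}\label{lem:real}
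Let $F_a^{\rm st}$ be a steady planar force with $C^1$ coefficients and positive drag. Assume that
\[
\bar c(\alpha):=c_D(\alpha)+c_L(\alpha)\cot\alpha
\]
extends to a positive $C^1$ function on the circle. For every $\ell>0$,
\begin{equation}\label{eq:lag}
F_a=\frac{\kappa}{\bar c(\alpha)}F_a^{\rm st},\qquad
\dot\kappa=\frac{|v|}{\ell}\big(\bar c(\alpha)-\kappa\big)
\end{equation}
is a Kirchhoff model with positive drag and steady force $F_a^{\rm st}$. It satisfies Assumption~\ref{as:flow} and~\eqref{eq:flow}, with $\xi=\kappa$ and $\Xi=[\min\bar c,\max\bar c]$.
\end{lemma}

Indeed, the steady normal coefficient is $\bar c\sin\alpha$, so that of~\eqref{eq:lag} is $\kappa\sin\alpha$. Homogeneity in $v$ gives the required regularity at $v=0$. The lemma places no limit on the depth of stall or on the number of steady equilibria.

\subsection{Problem statement and preliminary definitions}
Let $x_r(t)$ be a reference with velocity $v_r$ and acceleration $a_r$. Set $\tilde x=x-x_r$ and $e=v-v_r$, and call $G_r=g\imath_0-a_r$ the \emph{apparent gravity}.

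\begin{assumption}\label{as:ref}
The functions $v_r$ and $a_r$ are bounded, and $a_r$ is Lipschitz.
\end{assumption}

Both assumptions stand throughout. A reference is \emph{non-braking} if $G_r\cdot v_r\le0$, which means that its mechanical energy does not decrease.

For $p=(v,G,\xi)$, define the \emph{normal residual}
\begin{equation}\label{eq:y}
y(p,R)=N^\top\big(G+F_a(v,R,\xi)\big).
\end{equation}
Its zeros are the \emph{equilibrium orientations} for $p$. An \emph{exact tracking motion} is a solution with $v\equiv v_r$ and bounded inputs. By~\eqref{eq:dyn}, this amounts to a Lipschitz orientation satisfying $y(v_r,G_r,\xi,R)=0$, with thrust $T=\imath\cdot(G_r+F_a)$.

\section{Existence of exact tracking motions}\label{sec:exist}

With steady forces, a change of orientation changes the separation at once. Here the equation $y=0$ is solved at the current value of $\xi$, and the flow follows.

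\begin{theorem}\label{th:exist}
Assume~\eqref{eq:flow}. Let $v_r=\nu u$, where $\nu(t)\ge0$ and $u(t)$ is a Lipschitz unit vector with $\inf_t|G_r\times u|>0$. Suppose that either
\begin{enumerate}
\item[i)] the model is stall-free at fixed flow and $G_r\cdot u\le0$; or
\item[ii)] the model is a Kirchhoff model.
\end{enumerate}
Then, for every $\xi(0)\in\Xi$, there is an exact tracking motion without sideslip on the whole time interval of the reference. In case~i), its thrust is positive.
\end{theorem}

See the Appendix for the proof. The steady characteristics play no part in the hypotheses. Every constant-height reference with a Lipschitz horizontal heading $u$ has $|G_r\times u|\ge g$. Case~ii) therefore covers hover, transitions in both directions, and turns made during a transition. It also covers generic spatial maneuvers.

\begin{corollary}
For a Kirchhoff model with~\eqref{eq:flow}, an open and dense set of references in $C^\infty([0,t_f],\mathbb R^3)$ admits exact tracking motions for every initial flow state. The set does not depend on the model.
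\end{corollary}

\begin{proof}
The closed set $\{(v,a):v\times(g\imath_0-a)=0\}$ is the union of two submanifolds of $\mathbb R^6$, of dimensions three ($v=0$) and four ($v\ne0$). By jet transversality~\cite{hirsch}, a generic curve $(v_r,\dot v_r)$ misses both. Avoidance is an open condition on a compact interval. Apply Theorem~\ref{th:exist} with $u=v_r/|v_r|$.
\end{proof}

\section{A case study: the pitch rate needed for a constant-height transition}\label{sec:case}

Consider the planar model~\eqref{eq:lag} and the maneuver of~\cite[Sec.~IV-A]{pucci}: horizontal flight with speed $\nu=\sigma t$, from hover to a final speed $V$. Set $a_\nu=\nu^2/g$. Steady horizontal flight at the angle $\alpha\in(0,\pi/2]$ requires $a_\nu=a_e(\alpha)$, where
\[
a_e(\alpha):=\frac{\cot\alpha}{\bar c(\alpha)}.
\]
The jump occurs because stall makes $a_e$ non-monotone. Define its nonincreasing envelope
\[
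A(\alpha):=\max_{\beta\in[\alpha,\pi/2]}a_e(\beta).
\]
The jumps correspond to the intervals on which $A$ is constant. Define also
\begin{equation}\label{eq:W}
W(\alpha):=\frac{\sqrt{gA(\alpha)}}{\ell}\,\bar c(\alpha)\sin^2\!\alpha\,\big(A(\alpha)-a_e(\alpha)\big).
\end{equation}

\begin{theorem}\label{th:rate}
Consider the planar model~\eqref{eq:lag}, and assume that $A(\alpha)=V^2/g$ has a single solution $\alpha_V$. For each $\sigma>0$ and $\kappa(0)\in\Xi$, there is a unique exact tracking motion on $[0,V/\sigma]$ that starts with positive thrust. Its thrust remains positive. As $\sigma\to0$, uniformly in $t$ and $\kappa(0)$,
\begin{equation}\label{eq:lim}
a_\nu(t)-A(\alpha(t))\to0,\qquad \dot\alpha(t)+W(\alpha(t))\to0.
\end{equation}
The peak pitch rate of this motion converges to
\begin{equation}\label{eq:Om}
\Omega_*:=\max_{\alpha\in[\alpha_V,\pi/2]}W(\alpha).
\end{equation}
\end{theorem}

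The Appendix contains the proof. The condition on $V$ excludes at most countably many speeds.

By uniqueness, $\Omega_*$ is a threshold for all controllers. If the pitch rate limit exceeds $\Omega_*$, every sufficiently slow transition can be flown exactly from upright hover. If the limit is below $\Omega_*$, no sufficiently slow one can. The threshold is positive exactly when $a_e$ fails to be nonincreasing on $[\alpha_V,\pi/2]$, and it then grows like $1/\ell$ as the lag vanishes.

To illustrate its size, we use the values reported in~\cite{pucci} for the NACA~0021. The jump covers $8^\circ\le\alpha\le19^\circ$, where $A=1.45$ and $a_e\ge1.35$. If $\nu_*$ is the speed at the jump, then on this interval
\[
W=\frac{\nu_*}{2\ell}\sin(2\alpha)\Big(\frac{A}{a_e}-1\Big)\le0.023\,\frac{\nu_*}{\ell}.
\]
Take $\ell$ equal to $4.24$ chords, as proposed in~\cite{am}, a chord of $0.1524$~m, and $\nu_*=15$~m/s. The bound is about $30$ degrees per second. In this model, the discontinuity becomes a moderate pitching motion.

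\section{Spherical equivalency and regular references}\label{sec:reg}

\subsection{Spherical equivalency with a flow state}
For a Kirchhoff model, set
\begin{equation}\label{eq:Fl}
F_l=G-\kappa_l(\xi)|v|v,\qquad\text{so that}\quad y_l=\jmath_l\cdot F_l.
\end{equation}
In the plane, or when $\kappa_1=\kappa_2$, taking $G=G_r$ gives
\[
\dot e=F_1-T_p\imath,\qquad T_p=T-\imath\cdot(F_a+\kappa_1|v|v).
\]
The vector $F_1$ does not depend on the orientation. This is global spherical equivalency, and by Lemma~\ref{lem:real} it no longer requires $\bar c$ to be constant.

A winged aircraft has $\kappa_1\ne\kappa_2$, so there is no single force with which to align the thrust. We now identify a property that replaces spherical equivalency for such bodies.

\subsection{Regular references}
For any model, define $M(p,R)$ by requiring that the derivative of $y$ along~\eqref{eq:kin}, with $p$ fixed and $\rho=0$, be $-Mw$. Along a general motion,
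\begin{equation}\label{eq:ydot}
\dot y=-Mw+d,\qquad d=\partial_py\;\dot p+\rho\,\partial_{\rm roll}y,
\end{equation}
where $\partial_{\rm roll}$ is the derivative along a unit roll. The \emph{alignment flow} is~\eqref{eq:kin} with $w=y(p,R)$, $\rho=0$ and $p$ fixed.

\begin{definition}\label{def:reg}
A point $p$ is \emph{regular} if
\begin{enumerate}
\item[(R1)] $M_s$ is positive or negative definite at each equilibrium orientation for $p$;
\item[(R2)] $\inf|y|=0$ along each forward trajectory of the alignment flow.
\end{enumerate}
A reference is regular if every point of the compact set
\[
\mathcal K=\overline{\{(v_r(t),G_r(t)):t\ge0\}}\times\Xi
\]
is regular.
\end{definition}

Regularity concerns only the force at fixed flow state. It does not involve the flow dynamics.

\begin{theorem}\label{th:reg}
\leavevmode
\begin{enumerate}
\item[i)] For any planar model, $p$ is regular if and only if $y(p,\cdot)$ has a zero and all its zeros are simple. For a planar Kirchhoff model, this means $F_1\ne0$.
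\item[ii)] For a three-dimensional Kirchhoff model, $p$ is regular if and only if
\begin{equation}\label{eq:pos}
F_1\cdot F_2>0.
\end{equation}
\item[iii)] For a Kirchhoff model, a reference is regular if $\inf_t|G_r|>0$ and, for some constant $\gamma$,
\begin{equation}\label{eq:cone}
G_r\cdot v_r\le\gamma|G_r||v_r|,\quad
0\le\gamma<\gamma_*:=\frac{2\sqrt{\kappa_-\kappa_+}}{\kappa_-+\kappa_+}.
\end{equation}
\item[iv)] Suppose that a Kirchhoff model has $F_a\cdot v<0$ for $v\ne0$. If $G\cdot v\le0$, the equilibrium thrust is positive at every equilibrium orientation with $M_s>0$.
\end{enumerate}
\end{theorem}

We prove this in the Appendix. Item~iii) includes all non-braking references whose acceleration stays away from free fall, at any speed, and allows a definite amount of braking. In the plane, or when $\kappa_1=\kappa_2$, every constant-height reference is regular because $F_1\cdot\imath_0=g$.

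Item~i) also applies beyond Kirchhoff models. For example, an additive state $\zeta$ may represent vortex lift or camber, with normal coefficient $\kappa_1\sin\alpha+\zeta$. Then $y=\jmath_1\cdot F_1-\zeta|v|^2$, and regularity means $|\zeta||v|^2<|F_1|$. This holds whenever $G\ne0$, $G\cdot v\le0$ and $|\zeta|\le\kappa_1$.

\section{Control design}\label{sec:control}

\subsection{The control law}
We assume that the current value of $F_a$ is measured. As in incremental designs~\cite{smeur,tal}, it is the accelerometer reading corrected for the applied thrust.

Choose $k_p,k_v>0$, and $\lambda>0$ such that the roots of $s^2+k_vs+k_p$ have real parts less than $-\lambda$. Let $\epsilon(t)>0$ be a $C^1$ function with $-\lambda\epsilon\le\dot\epsilon\le0$. Apply
\begin{subequations}\label{eq:law}
\begin{align}
G&=G_r+k_p\tilde x+k_ve,\\
T&=\imath\cdot(G+F_a),\\
w&=\epsilon^{-1}N^\top(G+F_a)+h.
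\end{align}
\end{subequations}
The feedforward $h$ is any signal with $|h|\le H$. With $h=0$, the law uses no aerodynamic coefficient, no angle of attack and no flow state. The roll rate is any signal with $|\rho|\le\bar\rho$, so it remains available for a secondary objective.

\subsection{Global tracking}
Below, $y$, $M$ and $d$ are evaluated along the closed-loop solution, with $p=(v,G,\xi)$.

\begin{theorem}\label{th:main}
Apply~\eqref{eq:law} to the spatial or the planar model, under Assumptions~\ref{as:flow} and~\ref{as:ref}. No solution escapes in finite time. There are constants $C,\epsilon_0>0$, independent of the initial state, the flow history and the function $\epsilon$, such that every solution on $[0,\infty)$ has the following properties.
\begin{enumerate}
\item[i)] The thrust is bounded, and
\[
\limsup_{t\to\infty}\frac{|\tilde x(t)|+|e(t)|}{\epsilon(t)}\le C.
\]
\item[ii)] If the reference is regular and $\lim\epsilon<\epsilon_0$, then $w$ is bounded and $\limsup|w|\le C$. Moreover, $M_s$ is eventually uniformly definite, with a constant sign.
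\item[iii)] If in addition $h=0$, $\epsilon\to0$, and the model is planar or of Kirchhoff type, then for each component $l$,
\[
\limsup_{t\to\infty}|w_l|\le\limsup_{t\to\infty}|(M^{-1}d)_l|.
\]
\end{enumerate}
\end{theorem}

The proof is deferred to the Appendix. Item~ii) is the main assertion: the ultimate angular velocity does not grow with the gain. By~\eqref{eq:ydot}, $M^{-1}d$ is the only tilt rate that keeps the residual constant, and thus the rate needed for exact tracking. Item~iii) says that the ultimate peak of the feedback does not exceed the peak of this rate, although the feedback never computes it.

Combining Theorems~\ref{th:reg} and~\ref{th:main} gives the following result.

\begin{corollary}\label{cor:main}
Consider a three-dimensional Kirchhoff model with any flow dynamics satisfying Assumption~\ref{as:flow}, for instance~\eqref{eq:gk}. Let the reference satisfy~\eqref{eq:pos} on $\mathcal K$. Apply~\eqref{eq:law} with $h=0$ and $\epsilon=\epsilon(0)\exp(-\lambda t)$. Then, from every initial position, velocity, orientation and flow state,
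\[
|\tilde x|+|e|=O\big(\exp(-\lambda t)\big),
\]
and the thrust and the angular velocity are bounded.
\end{corollary}

No initial orientation is excluded. A solution may stay near the repelling equilibrium orientations, where $M_s<0$, and it then tracks the reference as well. For all other solutions $M_s>0$ eventually. Their thrust is eventually positive if the reference is non-braking and the drag is positive. This follows from Theorem~\ref{th:reg}~iv) and compactness, since $y=\epsilon w\to0$.

\begin{remark}
The flow state is essential. Take a steady planar model and a periodic reference with no continuous equilibrium orientation over one period. Then no bounded inputs achieve $e\to0$. Otherwise, shift the solution by multiples of the period. Along a subsequence, the orientations converge uniformly and the thrusts converge weakly. Passing to the limit in the integral form of~\eqref{eq:dyn} gives a continuous equilibrium orientation, a contradiction.
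\end{remark}

\subsection{Constant gains}
A growing gain would amplify measurement noise. With a constant $\epsilon<\epsilon_0$ and a regular reference, Theorem~\ref{th:main} gives an ultimate error of at most $C\epsilon$ and an ultimate tilt rate of at most $C$. When a model is available, the remaining error can be removed.

\begin{corollary}\label{cor:ff}
Assume~\eqref{eq:flow}, let the reference be regular, and let the functions $F_a$, $\phi$ and the state $\xi$ be known. There is a bounded continuous function $h=h(M,d)$ such that, for every sufficiently small constant $\epsilon$, the law~\eqref{eq:law} makes $(\tilde x,e,y)$ converge exponentially to zero from every initial state. The set $\{\tilde x=e=0,\ y=0,\ M_s>0\}$ is locally exponentially stable.
\end{corollary}

The construction of $h$ is in the Appendix.

\section{Conclusions}
The jump of the equilibrium orientation at stall comes from treating separation as instantaneous. In Kirchhoff models with a finite separation rate, maneuvers through stall can be flown exactly, and regular references can be tracked from every initial state by one feedback without switching. For a first-order lag, the pitch rate needed by a slow planar transition is~\eqref{eq:Om}.

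These results concern the guidance loop. The force depends on the angular velocity only through the flow state, so added mass and control-surface forces are omitted. The global theorem assumes exact force measurements and unsaturated inputs. During the transient the thrust may be negative, and the tilt rate may be of order $1/\epsilon$. Including input limits and torque dynamics, and testing~\eqref{eq:Om} in flight, are left for future work.

\section*{Appendix}

\section*{Proof of Theorem~\ref{th:exist}}
Write $G_r=-bu+G_\perp n$, where $n$ is a unit vector orthogonal to $u$ and $G_\perp=|G_r\times u|$. The functions $\nu$, $b$, $G_\perp$ and $n$ are bounded and Lipschitz. For an angle $\alpha$, set
\begin{equation}\label{eq:frame}
\imath=-\cos\alpha\,u+\sin\alpha\,n,\qquad
\jmath_1=\sin\alpha\,u+\cos\alpha\,n,
\end{equation}
and $\jmath_2=\imath\times\jmath_1$. This orientation has angle of attack $\alpha$ and no sideslip. It gives $y_2=0$ and $y_1=Y(\alpha)$, where
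\[
Y(\alpha)=G_\perp\cos\alpha-b\sin\alpha-\nu^2c_N(\alpha,\xi).
\]

In case~ii), $c_N=\kappa_1\sin\alpha$. The only zero of $Y$ in $(0,\pi)$ is given by
\begin{equation}\label{eq:cot}
\cot\alpha=\big(b+\kappa_1(\xi)\nu^2\big)/G_\perp,
\end{equation}
and it is Lipschitz in $(t,\xi)$.

In case~i), $b\ge0$. If $b=\nu=0$, the only zero in $[0,\pi/2]$ is $\pi/2$, and it is simple. Otherwise $Y(0)>0$ and $Y(\pi/2)=-b-\nu^2c_D<0$. By~\eqref{eq:sf}, the function
\[
Y/\cos\alpha=G_\perp-b\tan\alpha-\nu^2(c_L+c_D\tan\alpha)
\]
has a negative derivative on $[0,\pi/2)$. So there is again exactly one zero in $[0,\pi/2]$, and it is simple. Uniqueness makes it continuous in $(G_\perp,b,\nu,\xi)$, and the implicit function theorem makes it locally Lipschitz. By compactness, it is Lipschitz in $(t,\xi)$.

In both cases, call this zero $\alpha(t,\xi)$, and extend it outside $\Xi$ by projection onto $\Xi$. Substitute
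\[
R^\top v=\nu\big(-\cos\alpha(t,\xi),\ \sin\alpha(t,\xi),\ 0\big)^\top
\]
into~\eqref{eq:flow}. The resulting equation has a unique solution, which stays in $\Xi$ and is therefore global and Lipschitz. Hence the frame~\eqref{eq:frame} is Lipschitz in time and satisfies $y=0$. With $T=\imath\cdot(G_r+F_a)$, it defines an exact tracking motion.

In case~i), the component of $G_r+F_a=T\imath$ along $u$ is
\begin{equation}\label{eq:T}
T\cos\alpha=b+\nu^2c_D.
\end{equation}
This gives $T>0$ unless $b=\nu=0$. In that case $T=G_\perp>0$. \hfill$\square$

\section*{Proof of Theorem~\ref{th:rate}}
Write $\Xi=[\kappa_-,\kappa_+]$. The vector $F_1$ of~\eqref{eq:Fl}, evaluated on the reference, has vertical component $g$. Any exact tracking motion therefore has $\imath=\pm F_1/|F_1|$, with a constant sign. Positive initial thrust selects the plus sign. Thus~\eqref{eq:cot} holds, that is,
\begin{equation}\label{eq:cot2}
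\cot\alpha=\kappa a_\nu+\sigma/g.
\end{equation}
Existence and uniqueness follow from the scalar equation for $\kappa$, and~\eqref{eq:T} gives $T>0$. For $\sigma\le1$, the angle stays in a fixed interval $[\alpha_-,\pi/2)$ with $\alpha_->0$.

Differentiate~\eqref{eq:cot2}, and use~\eqref{eq:lag}, $\dot a_\nu=2\nu\sigma/g$ and $\cot\alpha=\bar c\,a_e$. This gives
\begin{equation}\label{eq:ad}
\dot\alpha=\frac{\nu\sin^2\!\alpha}{\ell}
\Big[\bar c(\alpha)\big(a_e(\alpha)-a_\nu\big)-\frac{\sigma}{g}(1+2\ell\kappa)\Big].
\end{equation}
Fix $\delta>0$. We show that $|a_\nu-A(\alpha)|\le\delta$ at all times when $\sigma$ is small.

\emph{Lower bound.} Suppose that $a_\nu(t_1)<A(\alpha(t_1))-\delta$. Choose $\beta\in[\alpha(t_1),\pi/2]$ with $a_e(\beta)>a_\nu(t_1)+\delta$. For small $\sigma$,
\[
\cot\beta>\kappa_-\delta>\sigma/g=\cot\alpha(0),
\]
so $\beta<\alpha(0)$. At the first time $t_0\in(0,t_1]$ when $\alpha=\beta$, we have $\dot\alpha\le0$. But $a_\nu(t_0)\le a_\nu(t_1)$, so the bracket in~\eqref{eq:ad} is at least $\kappa_-\delta-\sigma(1+2\ell\kappa_+)/g$. This is positive for small $\sigma$, a contradiction.

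\emph{Upper bound.} Suppose that $a_\nu(t_1)>A(\beta)+\delta$, where now $\beta=\alpha(t_1)$. Define $t_0$ by $a_\nu(t_0)=a_\nu(t_1)-\delta/2$. Then $t_1-t_0\ge g\delta/(4V\sigma)$. On $[t_0,t_1]$ we have $\nu^2\ge g\delta/2$, and $\alpha\ge\beta$ implies $a_e(\alpha)\le a_\nu-\delta/2$. By~\eqref{eq:ad}, on this interval,
\[
\alpha\ge\beta\quad\Longrightarrow\quad\dot\alpha\le-c,
\]
where $c>0$ is independent of $\sigma$ and $\beta$. Hence $\alpha$ cannot reach $\beta$ from below, and $\alpha\ge\beta$ on the whole interval. It follows that $\alpha(t_0)\ge c(t_1-t_0)>\pi/2$ for small $\sigma$, a contradiction.

This proves the first limit in~\eqref{eq:lim}. The second follows from~\eqref{eq:ad} and $\nu=\sqrt{ga_\nu}$.

Since $A$ is continuous and nonincreasing and takes the value $V^2/g$ only at $\alpha_V$, the first limit gives $\min_t\alpha(t)\to\alpha_V$. Also $\alpha(0)\to\pi/2$. The range of $\alpha$ thus converges to $[\alpha_V,\pi/2]$. As $W$ is continuous and $|w|=|\dot\alpha|$, the peak rate converges to $\Omega_*$. \hfill$\square$

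\section*{Proof of Theorem~\ref{th:reg}}

\subsection*{Proof of item i)}
Let $\theta$ be the orientation angle. Then $M=-\partial_\theta y$, so (R1) says that all zeros are simple. The alignment flow is $\theta'=y(p,\theta)$ on the circle. If $y$ has a zero, every trajectory converges to one. Otherwise $|y|$ has a positive minimum and (R2) fails. The last assertion follows from $y=\jmath_1\cdot F_1$.

\subsection*{Proof of item ii)}
Set $\mu_l=\imath\cdot F_l$ and $P=F_1\cdot F_2$. By~\eqref{eq:kin} and~\eqref{eq:Fl}, $M=\operatorname{diag}(\mu_1,\mu_2)$. Expanding $P$ in the body frame gives
\begin{equation}\label{eq:P}
P=\mu_1\mu_2+y_1(\jmath_1\cdot F_2)+y_2(\jmath_2\cdot F_1).
\end{equation}
Equilibrium orientations exist: choose $\jmath_1\perp F_1$, and then $\jmath_2$ orthogonal to $\jmath_1$ and $F_2$. At each of them $\mu_1\mu_2=P$. Thus (R1) is equivalent to $P>0$.

It remains to prove (R2) when $P>0$. Along the alignment flow, with time $s$,
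\begin{gather*}
y_l'=-\mu_ly_l,\\
\mu_1'=y_1^2+y_2(\jmath_2\cdot F_1),\qquad
\mu_2'=y_2^2+y_1(\jmath_1\cdot F_2).
\end{gather*}
For $S=\mu_1+\mu_2$, these equations and~\eqref{eq:P} yield
\[
S'=|y|^2+P-\mu_1\mu_2\ge P-\tfrac14S^2,\quad (y_1y_2)'=-Sy_1y_2.
\]
In particular, $S'\ge3P/4$ when $|S|\le\sqrt P$. So either $S\le-\sqrt P$ for all $s\ge0$, or $S\ge\sqrt P$ for all large $s$. In the first case, boundedness forces $y_1y_2\equiv0$. In the second, $y_1y_2\to0$.

Suppose that a trajectory satisfies $|y|\ge\delta>0$ for all $s\ge0$. Take a trajectory in its $\omega$-limit set. It satisfies $|y|\ge\delta$ and $y_1y_2=0$. By symmetry, assume that $y_2=0$ initially, and hence for all $s$. Then $\mu_1'=y_1^2\ge\delta^2$, which contradicts $|\mu_1|\le|F_1|$. This proves (R2).

\subsection*{Proof of item iii)}
The conditions $G\ne0$ and $G\cdot v\le\gamma|G||v|$ hold on all of $\mathcal K$. Since $\gamma_*(\kappa_1+\kappa_2)\le2\sqrt{\kappa_1\kappa_2}$,
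\begin{align*}
P&=|G|^2-(\kappa_1+\kappa_2)|v|\,G\cdot v+\kappa_1\kappa_2|v|^4\\
&\ge(1-\gamma/\gamma_*)\big(|G|^2+\kappa_1\kappa_2|v|^4\big)>0.
\end{align*}
For the planar model, use this inequality with $\kappa_2=\kappa_1$.

\subsection*{Proof of item iv)}
The hypothesis on the drag and continuity imply $F_a=0$ at $v=0$. In that case $T=\mu_1>0$.

Let $v\ne0$, and assume by symmetry that $\kappa_1\le\kappa_2$. From $y=0$ we get $\jmath_1\cdot F_1=0$ and $\jmath_2\cdot F_1=(\kappa_2-\kappa_1)|v|(\jmath_2\cdot v)$. Therefore
\begin{align*}
\mu_1(\imath\cdot v)+(\kappa_2-\kappa_1)|v|(\jmath_2\cdot v)^2&=F_1\cdot v\\
&=G\cdot v-\kappa_1|v|^3<0,
\end{align*}
where the term in $\jmath_2$ is absent in the plane. Hence $\imath\cdot v<0$. Since $T(\imath\cdot v)=G\cdot v+F_a\cdot v<0$, we obtain $T>0$. \hfill$\square$

\section*{Proof of Theorem~\ref{th:main}}
The letter $c$ denotes constants that do not depend on the solution or on the function $\epsilon$.

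\subsection*{Proof of item i)}
Equations~\eqref{eq:dyn} and~\eqref{eq:law} give
\begin{equation}\label{eq:err}
\dot e=-k_p\tilde x-k_ve+Ny,\qquad Ny=\epsilon(\dot\imath-Nh).
\end{equation}
In the variable $z=e-\epsilon\imath$, the aerodynamic force drops out:
\begin{align*}
\dot{\tilde x}&=z+\epsilon\imath,\\
\dot z&=-k_p\tilde x-k_vz-(k_v\epsilon+\dot\epsilon)\imath-\epsilon Nh.
\end{align*}
This is a stable linear system, with a decay rate $\lambda'>\lambda$, driven by a term of size at most $c\epsilon$. For $t'\le t$ we have $\epsilon(t')\le\exp(\lambda(t-t'))\epsilon(t)$. Variation of constants yields
\[
|(\tilde x,z)(t)|\le c\exp(-\lambda't)|(\tilde x,z)(0)|+c\,\epsilon(t).
\]
The first term is $o(\epsilon(t))$, which proves the stated estimate. It follows that $v$, $G$, $F_a$, $T$ and $y$ are bounded. The rate $w$ is bounded on finite intervals, and no solution escapes in finite time.

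\subsection*{Proof of item ii)}
\emph{Step 1: uniform constants.} By (R1) and compactness, there are $r,\delta,\mu>0$ such that
\begin{multline}\label{eq:def}
\operatorname{dist}(p,\mathcal K)\le r,\quad|y|\le\delta\\
\Longrightarrow\quad M_s\ge\mu I\ \text{ or }\ M_s\le-\mu I.
\end{multline}
By (R2), continuous dependence and compactness, there is $s_*$ such that every alignment trajectory with $p\in\mathcal K$ satisfies $|y|<\delta/2$ at some time $s\le s_*$.

When $|\tilde x|+|e|\le1$, both $p$ and $y$ are uniformly bounded. Then~\eqref{eq:err} bounds $\dot v$ and $\dot G$, and Assumption~\ref{as:flow} bounds $\dot\xi$. Consequently
\begin{equation}\label{eq:bd}
|\dot p|\le c,\qquad |d|\le D,\qquad |d-Mh|\le B.
\end{equation}
These constants are independent of $\epsilon$, and $\mu$ and $D$ are also independent of $H$.

We will take $\epsilon_0$ small in terms of these constants only. By item~i), each solution has a time $t_0$ after which $\epsilon\le\epsilon_0$, $|\tilde x|+|e|\le1$ and $\operatorname{dist}(p,\mathcal K)\le c\epsilon_0\le r$.

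\emph{Step 2: the residual is repeatedly small.} Fix $t_1\ge t_0$, and use the time $s=\int_{t_1}^t\epsilon^{-1}$. For $s\le s_*$ we have $t-t_1\le\epsilon_0s_*$. Hence $p$ stays within $c\epsilon_0(1+s_*)$ of a fixed $p_1\in\mathcal K$. In the time $s$, the tilt rate is $y+\epsilon h$ and the roll rate is $\epsilon\rho$. By Gronwall's inequality, the orientation stays $O(\epsilon_0)$-close on $[0,s_*]$ to an alignment trajectory for $p_1$, uniformly in $t_1$ and in the solution. For small $\epsilon_0$, it follows that $|y|<\delta$ at some time $t\ge t_1$.

\emph{Step 3: a dichotomy.} Let
\[
U^\pm=\{(p,R):|y|<\delta,\ \pm M_s\ge\mu I\}.
\]
By~\eqref{eq:ydot}, $\dot y=-My/\epsilon+d-Mh$. Where $y\ne0$, this gives
\begin{align}
\tfrac{d}{dt}|y|&\le-\mu|y|/\epsilon+B&&\text{in }U^+,\label{eq:plus}\\
\tfrac{d}{dt}|y|&\ge\mu|y|/\epsilon-B&&\text{in }U^-.\label{eq:minus}
\end{align}
Take $\epsilon_0B<\mu\delta/4$. In the band $\delta/2\le|y|<\delta$, the norm $|y|$ then decreases in $U^+$ and increases in $U^-$. By~\eqref{eq:def} and continuity, either set can be entered or left only through $|y|=\delta$. So after $t_0$ the solution cannot leave $U^+$ and cannot enter $U^-$. By Step~2, it visits their union at arbitrarily late times. Hence it is eventually in $U^+$, or it is in $U^-$ for all $t\ge t_0$.

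\emph{Step 4: the rate.} Set $\psi=|y|/\epsilon=|w-h|$, and take $\lambda\epsilon_0\le\mu/2$. In the first case,~\eqref{eq:plus} gives
\[
\epsilon\dot\psi\le-\tfrac12\mu\psi+B.
\]
Since $\int^\infty\epsilon^{-1}=\infty$, we obtain $\limsup\psi\le2B/\mu$.

In the second case, suppose that $\psi(t_1)>B/\mu$ for some $t_1\ge t_0$. As $\epsilon$ is nonincreasing,~\eqref{eq:minus} gives $\frac{d}{dt}|y|\ge\mu|y|/\epsilon(t_1)-B$ for $t\ge t_1$. Then $|y|$ grows without bound, a contradiction. So $\psi\le B/\mu$ after $t_0$.

In both cases $\limsup|w|\le H+2B/\mu$. Together with boundedness on finite intervals, this proves item~ii).

\subsection*{Proof of item iii)}
Here $M$ is diagonal and $w=y/\epsilon$. For large $t$, each entry $M_{ll}$ has a constant sign and $|M_{ll}|\ge\mu$. Since $w$ is bounded and $\dot\epsilon\to0$,
\begin{align*}
\epsilon\dot w_l&=-M_{ll}w_l+d_l-\dot\epsilon w_l\\
&=-M_{ll}\big(w_l-(M^{-1}d)_l+o(1)\big).
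\end{align*}
Let $L=\limsup|(M^{-1}d)_l|$ and $\eta>0$. At large times with $|w_l|\ge L+\eta$, the last factor has the sign of $w_l$ and modulus at least $\eta/2$.

If $M_{ll}>0$, then $|w_l|$ decreases at those times at a rate bounded away from zero, so eventually $|w_l|\le L+\eta$. If $M_{ll}<0$, a single such time would make $|w_l|$ grow without bound, contrary to item~ii). Let $\eta\to0$. \hfill$\square$

\section*{Proof of Corollary~\ref{cor:ff}}
By~\eqref{eq:flow} and~\eqref{eq:err}, $d$ is a known function of the state, the reference and $\rho$. It does not involve $w$.

On the closed set where $|d|\le D$ and either $M_s\ge\mu I$ or $M_s\le-\mu I$, put $h=M^{-1}d$. There $|h|\le D/\mu$. Extend $h$ continuously with the same bound, and set $H=D/\mu$. This is not circular, because $D$ and $\mu$ do not depend on $H$.

Apply the preceding proof with a constant $\epsilon<\epsilon_0$. Each solution eventually stays in $U^+$ or in $U^-$, where now
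\[
\epsilon\dot y=-My.
\]
In $U^+$ the residual decays exponentially. A solution that stays in $U^-$ must have $y\equiv0$. In either case,~\eqref{eq:err} gives exponential convergence of $(\tilde x,e)$.

Finally, let $(\tilde x,e,y)$ be initially small, with $M_s>0$. As long as~\eqref{eq:def} and~\eqref{eq:bd} apply, $|y|$ decays at the rate $\mu/\epsilon$. By~\eqref{eq:err}, $|(\tilde x,e,y)|$ is then bounded by a decaying exponential times a fixed multiple of its initial value. For small initial values these conditions therefore persist for all time, which proves local exponential stability. \hfill$\square$

\end{document}
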